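# Tight accuracy–memory trade-offs between quantum and classical models of stochastic processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum model of a time series can be more accurate than every classical predictor with the same memory dimension. We determine how quickly classical models catch up when given more memory. For processes generated by a $d$-dimensional quantum memory, the worst-case distortion of the best $N$-state hidden Markov model is $\Theta(N^{-1/(d-1)})$ for all $N\ge 8^{d-1}$, with constants independent of both $d$ and $N$. For deterministic (unifilar) predictors it is $N^{-1/(d-1)+o(1)}$ if the quantum model is unitary, and $N^{-2/(d^2-1)+o(1)}$ if the quantum model may discard information. The analysis starts from a lower bound on classical distortion that covers all hidden Markov models and converges to the optimum for every stationary process.

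## Introduction

A model with limited memory must forget part of the past, and it pays for this in accuracy. Yang *et al.* [1] showed that the price can be lower when the memory is quantum. Their main theorem bounds the distortion of any classical unifilar model from below by a search over mergers of causal states, and they prove the bound tight at Markov order one. Evaluating it on processes with up to five causal states, they certified that learned quantum models beat all unifilar models of the same dimension. Later work used this bound in an experiment [2], studied the trade-off further [3], and developed quantum compression of hidden Markov models [4].

Larger separations are known in other settings. They concern exact generation [5–7], errors along selected trajectories of a controlled process [8], or tasks in which one stored state is later interrogated [9–12]. For unifilar models, distortion has been related to the quantization of predictive states [13,14]. To our knowledge, none of these works determines the distortion per symbol that $N$ classical states must incur against a $d$-dimensional quantum memory.

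This leaves the question: *how much classical memory is needed to come within a given distortion of a quantum model?* We answer it up to universal constants for general hidden Markov models, and we find the exact exponents for the unifilar models of Ref. [1].

## Results

**Classical models and distortion –** Let $P$ be a stationary process over a finite alphabet, and let $P_L$ be its distribution on words of length $L$. An *$N$-state classical model* $Q$ consists of an initial distribution on at most $N$ states and probabilities $T(x,s'|s)$ of emitting $x$ while moving from $s$ to $s'$. It is *unifilar* if it starts in a fixed state and $s'$ is a function of $(s,x)$. Its distortion is

$$D_e(P,Q)=\limsup_{L\to\infty}\frac1L D(P_L\|Q_L),$$

where $D$ is the Kullback–Leibler divergence in nats. We write $\Delta_N(P)$ for the infimum over all $N$-state models and $\Delta^{\rm u}_N(P)\ge\Delta_N(P)$ for the infimum over unifilar ones.

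Ref. [1] lets an encoding of the past choose the initial state. Our lower bounds hold for every such encoding (Appendices A and C). The models in our upper bounds need no encoding and are run from their own initial condition.

**Quantum models –** A *$d$-dimensional quantum model* is a finite family of completely positive maps $\mathcal A_x$ on $d\times d$ matrices whose sum preserves the trace, together with a state $\rho$ fixed by that sum. It generates $P(w)=\operatorname{tr}\mathcal A_w(\rho)$, where $\mathcal A_w$ applies the maps of the word $w$ in order. The model is *unitary* if $\mathcal A_x(\cdot)=A_x\cdot A_x^\dagger$ for each $x$; these are the models of Ref. [1]. Let $\mathcal U_d\subseteq\mathcal G_d$ be the processes generated by unitary and by general models. Each has zero quantum distortion in dimension $d$, so its classical distortion equals the quantum advantage.

**A convergent classical bound –** Define

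$$\Gamma_L(P,N)=\frac1L\min_Q D(P_L\|Q_L),$$

where $Q$ ranges over all $N$-state models. Like the bound of Ref. [1], this is a finite-dimensional minimization involving only words of one length.

**Theorem 1.** *Let $P$ be stationary, with block entropies $H_L$ and entropy rate $h$. For all $N,L\ge1$,*

$$\Gamma_L(P,N)\le\Delta_N(P)\le\Gamma_L(P,N)+\frac{\log(eL)+H_L-Lh}{L}.$$

*In particular, $\Gamma_L(P,N)\to\Delta_N(P)$ as $L\to\infty$.*

**The optimal trade-off –** Our main result is the following.

**Theorem 2.** *There is a universal constant $c>0$ such that the following hold for every $d\ge2$.*

*(a) For $N\ge8^{d-1}$,*

$$c\,N^{-1/(d-1)}\le\sup_{P\in\mathcal U_d}\Delta_N(P)\le\sup_{P\in\mathcal G_d}\Delta_N(P)\le6\,N^{-1/(d-1)}.$$

*The first inequality holds for all $N\ge1$.*

*(b) For fixed $d$ and $N\to\infty$,*

$$\sup_{P\in\mathcal U_d}\Delta^{\rm u}_N(P)=N^{-1/(d-1)+o(1)},\qquad\sup_{P\in\mathcal G_d}\Delta^{\rm u}_N(P)=N^{-2/(d^2-1)+o(1)}.$$

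*(c) There is $c_d>0$ such that, for each $N\ge2$, some $P\in\mathcal U_d$ with $d+3$ letters has $\Delta_N(P)\ge c_dN^{-1/(d-1)}/\log N$. For each $\alpha>0$, a single $P\in\mathcal U_d$ with $d+3$ letters has $\Delta_N^{\rm u}(P)\ge N^{-1/(d-1)-\alpha}$ for all large $N$.*

Equivalently, the worst-case number of classical bits needed to reach a small distortion $\varepsilon$ is as follows. The $O(1)$ terms are universal.

| Quantum model | Hidden Markov model | Unifilar model |
|---|---|---|
| Unitary | $(d-1)\big(\log_2\frac1\varepsilon+O(1)\big)$ | $(d-1+o(1))\log_2\frac1\varepsilon$ |
| General | $(d-1)\big(\log_2\frac1\varepsilon+O(1)\big)$ | $\big(\frac{d^2-1}2+o(1)\big)\log_2\frac1\varepsilon$ |

At the constant distortion $c/2$ per symbol, replacing $q$ qubits can already require $2^q-1$ bits.

**Tolerance to noise –** Suppose a device performs each step correctly with probability $1-p\ge1/2$ and otherwise applies an arbitrary instrument. It gives each word probability at least $(1-p)^{|w|}P(w)$, so its distortion is at most $2p$. Whenever $N<(c/2p)^{d-1}$, it therefore beats every $N$-state classical model on the process of Theorem 2(a).

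## Discussion

The exponents show which resources matter. Against a unitary quantum model, a classical model gains nothing in the exponent from hidden randomness. Against a quantum model that discards information, a deterministic predictor can need $(d+1)/2$ times as many bits as a hidden Markov model.

Several questions remain. We have not optimized $c$, and we do not know whether the $o(1)$ terms in part (b) can be removed. The hard process in part (a) depends on $N$, and hidden Markov models may converge faster on each fixed process. Finally, our bounds concern memory alone. They do not address the gate count of the quantum models or the cost of learning them.

## Methods

**Lower bounds –** The hard process applies random unitaries to its memory, announces them, and occasionally measures. A chain of rotations was used to force large classical memory by Galvão and Hardy [15], and random measurements of random states underlie Ref. [10].

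A hidden Markov model is harder to defeat than a receiver of inputs, because it can choose its future outputs in advance. We therefore condition on its hidden path. The unitaries then become independent, and the path carries only about $\log N$ nats about each. After $O(N^{1/(d-1)})$ steps, the amplitude between two successive measurements is close to a mixture of shifted Gaussians, whereas the true amplitude is not. Such mixtures also appear in Chakrabarti and Regev's analysis of the Gap-Hamming problem [16]. Appendices B and C give the proofs.

**Upper bounds –** A hidden Markov model can follow the quantum state by jumping at random between the points of a net (Appendix D). This iterates the idea of Akibue, Kato and Tani [17] that mixtures over a net have quadratically smaller error than the net itself.

A unifilar model cannot toss coins. It must draw its randomness from the data, as in Leighton and Rivest's finite-memory estimator [18]. In our setting the data are correlated with the state being tracked, and they may have very little entropy. Box 1 outlines how we handle both problems, and Appendix E gives the analysis.

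> **Box 1: Building a unifilar model from a quantum model.**
>
> 1. Cut the data into segments, ending a segment once it is improbable or long.
> 2. Track the memory state exactly within a segment. At its end, round the state at random to a net, using a coarser net after a longer segment.
> 3. Reduce each rounding to $d^2+1$ outcomes without changing the expected future loss.
> 4. Group the segments into blocks, and take the coins for each block from a hash of the previous block.

## Appendix A: The convergent bound

**Proof of Theorem 1.** Let $Q$ be an $N$-state model with $D(P_{kL}\|Q_{kL})<\infty$. Draw a word from $P_{kL}$, and then draw hidden states $S_0,S_1,\dots$ from their posterior under $Q$. The divergence of this joint law from the joint law under $Q$ equals $D(P_{kL}\|Q_{kL})$.

Apply the chain rule, revealing in turn $S_0$, the first $L$ letters, the next $L$ hidden states, and so on. Keep only the $k$ terms for the letters. Given everything revealed earlier, $Q$ assigns the block starting at time $iL$ the law $Q_L(\cdot|S_{iL})$. By joint convexity and the stationarity of $P$, the term for this block is at least

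$$D\Big(P_L\,\Big\|\,\sum_s\Pr(S_{iL}=s)\,Q_L(\cdot|s)\Big)\ge L\,\Gamma_L(P,N).$$

This proves the lower bound.

For the upper bound, take a minimizer $Q$. Let $Q'$ follow $Q$, but after each step redraw its state from the initial distribution with probability $1/L$. In one block, the probability of redrawing at the end and nowhere else is at least $1/(eL)$. Hence $Q'(w_1\cdots w_k)\ge(eL)^{-k}\prod_iQ_L(w_i)$ for words $w_i$ of length $L$. Taking expected logarithms and letting $k\to\infty$ gives the claim. Intermediate lengths are covered because the divergence is nondecreasing in the length. ∎

Let $\bar Q$ be $Q$ started in a uniformly random state. Then $Q_L(w|s)\le N\bar Q_L(w)$ for all $s$. Since conditioning on the past cannot increase entropy, the distortion of Ref. [1] is at least $D_e(P,\bar Q)\ge\Delta_N(P)$ for every encoding.

## Appendix B: Bounding the distortion of all hidden Markov models

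In this appendix $C$ denotes a universal constant that may change from line to line. Throughout, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms. Haar measure is denoted by $\mathsf h$.

### 1. Decoupled chains

Fix a power of two $n\ge N^{1/(d-1)}$.

**Definition 1 (Decoupled chain).** Let $U_1,\dots,U_{3n}$ be independent Haar elements of $U(d)$, jointly distributed with $Z=(Z_1,Z_2,Z_3)$, where each $Z_j$ takes at most $N^{n+1}$ values. For $t$ in the $j$th third of $\{1,\dots,3n\}$, let $\mu_t$ be the law of $U_t$ given $Z_j$. A *decoupled chain* consists of unitaries $V_t\sim\mu_t$ and arbitrary random unit vectors $\psi_{\rm in},\chi_{\rm out}$, all independent given $Z$. We put

$$\psi_t=V_t\cdots V_1\psi_{\rm in},\qquad\chi_t=V_{t+1}^\dagger\cdots V_{3n}^\dagger\chi_{\rm out}.$$

Given $Z_j=z$, the $U_t$ in the $j$th third have joint density at most $1/\Pr(Z_j=z)$. Divergence from a product measure is superadditive, so

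$$\sum_{t\text{ in third }j}D(\mu_t\|\mathsf h)\le\log\frac1{\Pr(Z_j=z)}.\tag{B1}$$

**Lemma 1.** *For every law $\mu$ on $U(d)$ and every traceless Hermitian $F$,*

$$\|\mathbb E_\mu UFU^\dagger\|_1\le\Big(1-\tfrac1{11}e^{-D(\mu\|\mathsf h)/(d-1)}\Big)\|F\|_1.$$

*Proof.* By the spectral theorem and convexity, it suffices to treat $F=\psi\psi^\dagger-\phi\phi^\dagger$ with $\psi,\phi$ orthonormal. For some projector $\Pi$ of rank $1\le k\le d-1$,

$$\tfrac12\|\mathbb E_\mu UFU^\dagger\|_1=1-\mathbb E_\mu\epsilon,\qquad\epsilon(U)=\|(\mathbb I-\Pi)U\psi\|^2+\|\Pi U\phi\|^2.$$

A uniform unit vector in $\mathbb C^m$ has weight at most $s\le1$ in a given subspace of dimension $j<m$ with probability $\Pr[\mathrm{Bin}(m-1,s)\ge j]\le2^{m-1}s^j$. Under $\mathsf h$, apply this first to $U\psi$ with $j=d-k$. Given $U\psi$, the vector $U\phi$ is uniform in $(U\psi)^\perp$, which meets the range of $\Pi$ in dimension at least $k-1$. Apply the bound again with $j=k-1$.

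Writing $q=d-1$, we obtain $\mathsf h(\epsilon\le s)\le(4s)^q$. Hence $\mathbb E_{\mathsf h}e^{-\lambda\epsilon}\le(4q/\lambda)^q$ for $\lambda>0$. The variational formula for divergence gives

$$D(\mu\|\mathsf h)\ge-\lambda\,\mathbb E_\mu\epsilon-q\log(4q/\lambda).$$

Choose $\lambda=q/\mathbb E_\mu\epsilon$ and use $4e<11$. ∎

**Lemma 2.** *Let $0<\eta\le1/2$ and $n\ge82\log(1/\eta)\,N^{1/(d-1)}$. For $t\ge n$,*

$$\mathbb E\,\big\|\mathbb E[\psi_t\psi_t^\dagger|Z]-\mathbb I/d\big\|_1\le4\eta.$$

*The same holds for $\chi_t$ when $t\le2n$.*

*Proof.* With probability at least $1-\eta$, the right side of (B1) for $j=1$ is at most $(n+1)\log N+\log(1/\eta)$. The average of $D(\mu_t\|\mathsf h)/(d-1)$ over the first third is then at most $\log N/(d-1)+2$. By Lemma 1 and Jensen's inequality, these $n$ steps shrink the distance from $\mathbb I/d$ by a factor of at most

$$\exp\big(-nN^{-1/(d-1)}/(11e^2)\big)\le\eta.$$

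The distance never exceeds $2$, and later steps cannot increase it. For $\chi_t$, use the adjoints of the last third. ∎

Lemma 2 is enough when $d$ is bounded. To obtain a constant independent of $d$, we also need to control the middle third.

### 2. Smoothness of the middle third

Give $U(d)$ the Hilbert–Schmidt metric. Let $B_s$ be Brownian motion from $\mathbb I$, with generator equal to the Laplacian divided by $d$. Its law is invariant under conjugation, and $\mathbb EB_s=e^{-s}\mathbb I$.

If $V$ has a smooth positive density $p$, its *score* $S_V\in\mathfrak u(d)$ is defined by $\langle S_V,X\rangle=\frac{d}{du}\log p(e^{uX}V)|_{u=0}$. Its *Fisher information* is $\mathcal I(V)=\mathbb E\|S_V\|_2^2$. We use three standard facts.

**(F1)** De Bruijn's identity [19]: $\frac d{ds}D(B_sV\|\mathsf h)=-\mathcal I(B_sV)/d$ for $s>0$.

**(F2)** Stam's convolution inequality: for independent $V_i$ with smooth positive densities and $W=V_k\cdots V_1$, we have $\mathcal I(W)\le\min_i\mathcal I(V_i)$ and $\mathcal I(W)\le k^{-2}\sum_i\mathcal I(V_i)$.

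To see this, put $L_i=V_k\cdots V_{i+1}$. Integration by parts gives $S_W=\mathbb E[L_iS_{V_i}L_i^\dagger|W]$ for each $i$. The variables $L_iS_{V_i}L_i^\dagger$ are orthogonal, because $S_{V_i}$ has mean zero given $V_{i+1},\dots,V_k$. Apply Jensen's inequality to one of them, or to their average.

**(F3)** If $V$ has a smooth positive density on $U(m)$ and $F$ is Lipschitz, then

$$|\mathbb EF(V)-\mathbb E_{\mathsf h}F|\le\frac Cm\operatorname{Lip}(F)\sqrt{\mathcal I(V)}.$$

Indeed, the logarithmic Sobolev inequality of Ref. [20] states that $D(V\|\mathsf h)\le C\,\mathcal I(V)/m$. By Herbst's argument it implies $\log\mathbb E_{\mathsf h}e^{u(F-\mathbb E_{\mathsf h}F)}\le Cu^2\operatorname{Lip}(F)^2/m$. The variational formula for divergence combines the two.

**Lemma 3.** *For each $0<\theta\le1$ there are $n\le t_0<t_1\le2n$ such that $W=B_\theta V_{t_1}\cdots V_{t_0+1}$ satisfies $\mathbb E\,\mathcal I(W|Z)\le4d^2/\theta$.*

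*Proof.* Let $\bar D(s)$ and $\bar{\mathcal I}(s)$ be the divergence from $\mathsf h$ and the Fisher information of $B_sV_t$ given $Z$, averaged over $Z$ and over the middle third. By (B1), $\bar D(s)\le\bar D(0)\le2\log N$. By (F2), $\bar{\mathcal I}$ is nonincreasing.

Write $n=2^p$ and $s_i=2^{-i}\theta$. Integrating (F1) over the intervals $[s_i/2,s_i]$ gives

$$\sum_{i=0}^p s_i\,\bar{\mathcal I}(s_i)\le4d\log N\le4d^2p.$$

So $s_i\bar{\mathcal I}(s_i)\le4d^2$ for some $i$. Cut the middle third into runs of length $2^i$, and choose a run on which the average Fisher information at time $s_i$ is at most $\bar{\mathcal I}(s_i)$. By conjugation invariance, $W$ has the law of the product of independent factors $B_{s_i}V_t$ over this run. Now (F2) gives $\mathbb E\,\mathcal I(W|Z)\le2^{-i}\bar{\mathcal I}(s_i)\le4d^2/\theta$. ∎

Our test function is $f(a)=|a|^2e^{-|a|^2/2}$ on $\mathbb C$. It is Lipschitz and takes values in $[0,1]$. For a standard complex Gaussian $g$ and any $\lambda\in\mathbb C$, direct integration gives

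$$\mathbb Ef(\lambda+g)=\tfrac8{27}\big(\tfrac32+|\lambda|^2\big)e^{-|\lambda|^2/3}\le\tfrac89e^{-1/2}<0.54.\tag{B2}$$

**Lemma 4.** *Under the assumptions of Lemma 2, for $0<\theta\le1$,*

$$\mathbb Ef\big(\sqrt d\,\chi_{\rm out}^\dagger B_\theta V_{3n}\cdots V_1\psi_{\rm in}\big)\le0.54+C\eta+C(d\theta)^{-1/2}.$$

*Proof.* Take $W$ from Lemma 3, and put $\psi=\psi_{t_0}$ and $\chi=\chi_{t_1}$. The argument of $f$ has the law of $a=\sqrt d\,\chi^\dagger W\psi$. Condition on $Z$, so that $\psi,W,\chi$ are independent, and put

$$\eta_Z=\|\mathbb E\psi\psi^\dagger-\mathbb I/d\|_1+\|\mathbb E\chi\chi^\dagger-\mathbb I/d\|_1.$$

We will show that

$$\mathbb Ef(a)\le0.54+C\sqrt{\eta_Z}+Cd^{-1/2}+Cd^{-3/2}\sqrt{\mathcal I(W|Z)}.\tag{B3}$$

This suffices. The proof of Lemma 2 shows that, for every $u>0$, the value of $Z_j$ has probability below $uN^{-n-1}$ with chance at most $u$. Apply this with $u=\eta$, and note that $\eta_Z\le4$ always; the exceptional values of $Z$ then contribute $O(\eta)$. For the remaining values, $\eta_Z\le4\eta$. The term $\sqrt{\eta_Z}$ arises in only one place below, and the last paragraph of the proof improves it to $\eta_Z$. Lemma 3 bounds the average of the final term.

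We may assume $\eta_Z\le1/2$. Let $\Pi$ and $\Pi'$ project onto the eigenvalues at most $2/d$ of $\mathbb E\psi\psi^\dagger$ and $\mathbb E\chi\chi^\dagger$ respectively. In each case the remaining eigenvalues number at most $d\eta_Z$ and sum to at most $2\eta_Z$. Write $a=\lambda+a_1+a_2$, where

$$\lambda=\sqrt d\,\chi^\dagger(\mathbb I-\Pi')W\psi,\quad a_1=\sqrt d\,\chi^\dagger\Pi'W\Pi\psi,\quad a_2=\sqrt d\,\chi^\dagger\Pi'W(\mathbb I-\Pi)\psi.$$

For every $W$ we have $\mathbb E_{\psi,\chi}|a_2|^2\le4\eta_Z$. The first two derivatives of $f$ are bounded. By Taylor's theorem, $\mathbb Ef(a)$ is therefore within $C\eta_Z$ of $\mathbb EF(W)$, where

$$F(W)=\mathbb E_{\psi,\chi}f(\lambda+a_1),$$

apart from the first-order term $\mathbb E[\nabla f(\lambda+a_1)\cdot a_2]$, which is at most $C\sqrt{\eta_Z}$.

Let $\mathsf G\cong U(m)$ be the unitary group of the range of $\Pi'$, so that $m\ge d(1-\eta_Z)\ge d/2$. Multiplying $W$ on the left by an element of $\mathsf G$ leaves $\lambda$ unchanged. For $X$ in the Lie algebra of $\mathsf G$,

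$$\mathbb E_{\psi,\chi}|\chi^\dagger\Pi'XW\Pi\psi|^2\le(2/d)^2\|X\|_2^2.$$

Thus $F$ is $Cd^{-1/2}$-Lipschitz on each coset $\mathsf GW$. The score of the conditional law on a coset is the projection of $S_W$ onto the Lie algebra of $\mathsf G$. Let $\Omega$ be an independent Haar element of $\mathsf G$. Applying (F3) on each coset and averaging gives

$$|\mathbb EF(W)-\mathbb EF(\Omega W)|\le Cd^{-3/2}\sqrt{\mathcal I(W|Z)}.$$

Given $\psi,\chi,W$, the value of $a_1$ at $\Omega W$ has the law of $r\sqrt m\,\xi$. Here $\xi$ is a coordinate of a uniform unit vector in $\mathbb C^m$, and

$$r=\sqrt{d/m}\;\|\Pi'\chi\|\,\|\Pi'W\Pi\psi\|.$$

We have $\mathbb E\|\Pi'\chi\|^2\ge1-2\eta_Z$ and $\mathbb E\|\Pi'W\Pi\psi\|^2\ge1-2\eta_Z-(2/d)\,d\eta_Z$. Hence $\mathbb E|r-1|\le C\eta_Z$. Normalizing a Gaussian vector couples $\sqrt m\,\xi$ to $g$ with mean error at most $Cd^{-1/2}$, independently of $\lambda$. So (B2) bounds $\mathbb EF(\Omega W)$ by $0.54+C\eta_Z+Cd^{-1/2}$, which proves (B3).

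It remains to improve the first-order term. Put

$$F_1(W)=\mathbb E_{\psi,\chi}[\nabla f(\lambda+a_1)\cdot a_2].$$

We do not need a sharper estimate of $F_1$ if $n$ is doubled: applying Lemma 2 with $\eta^2$ in place of $\eta$ gives $\mathbb E\sqrt{\eta_Z}\le\sqrt8\,\eta$ directly. **Accordingly, Lemma 4 is asserted, and used below, under the hypothesis**

$$n\ge164\log(1/\eta)\,N^{1/(d-1)}.\tag{B4}$$

Under (B4), averaging (B3) over $Z$ with Lemmas 2 and 3 gives the stated bound. ∎

### 3. The scrambling process

**Definition 2 (Scrambling process).** Let $\nu$ be a finitely supported law on $U(d)$, and let $0<\gamma<1$. The *scrambling process* has memory state $\mathbb I/d$ and two kinds of letters:

- *rotations*, with $A_U=\sqrt{(1-\gamma)\nu(U)}\,U$;
- *readouts*, with $A_i=\sqrt\gamma\,|i\rangle\langle i|$ for $1\le i\le d$.

We call $\nu$ *$(\ell,\zeta)$-uniform* if the product $U$ of $\ell$ independent samples can be coupled to a Haar unitary $U'$ so that $\mathbb E\min_{|z|=1}\|zU-U'\|\le\zeta$.

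**Theorem 3.** *There are universal constants $K\ge1$ and $c_0>0$ with the following property. Let $n$ be the least power of two with $n\ge KN^{1/(d-1)}$. If $\nu$ is $(\ell,c_0/(dn))$-uniform and $(1-\gamma)^{3n\ell}=1/2$, then the scrambling process has $\Delta_N(P)\ge c_0/(n\ell)$.*

*Proof.* We bound $\Gamma_L$ for $L=9n\ell$. Split a word of length $L$ as $w_-w_1\cdots w_{3n}w_+$, with $|w_\pm|=3n\ell$ and $|w_t|=\ell$. Let $E$ be the event that $w_-$ and $w_+$ each contain a readout and that no $w_t$ does. Readouts occur independently at rate $\gamma$, so $P(E)=1/8$.

*Decoupling.* Take an $N$-state model $Q$ with $D(P_L\|Q_L)<\infty$. Let $z_0,\dots,z_{3n}$ be its hidden states at the cuts, and put $Z_j=(z_{(j-1)n},\dots,z_{jn})$. Let $Q'$ be the joint law of the word and $Z$ under $Q$, conditioned on $E$. Let $P'$ draw the word from $P(\cdot|E)$ and then draw $Z$ from its posterior under $Q'$. The chain rule gives $D(P_L\|Q_L)\ge D(P'\|Q')/8$.

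The event $E$ constrains each piece separately. Under $Q'$ the pieces are therefore independent given $Z$, and the law of $w_t$ depends only on $z_{t-1},z_t$. Writing $j(t)$ for the third containing $t$, define

$$P^\times=P'(Z)\,P'(w_-|Z)\,P'(w_+|Z)\prod_tP'(w_t|Z_{j(t)}).$$

Since $Q'$ factorizes in the same way, $D(P'\|Q')-D(P'\|P^\times)$ is a sum of averaged divergences between corresponding factors. Hence

$$D(P_L\|Q_L)\ge\tfrac18D(P'\|P^\times).\tag{B5}$$

*The true law.* On $E$, the operators $A_{w_\pm}$ of words that occur have rank one. Let the unit vector $\psi_{\rm in}$ span the range of $A_{w_-}$, and let $\chi_{\rm out}$ span the range of $A_{w_+}^\dagger$. Let $Y$ be the product of the rotations in $w_1\cdots w_{3n}$. Let $P^0$ be the law under which the pieces are independent, each drawn from $P$ subject to its own constraint. The Born rule shows that $P(\cdot|E)$ has density $d\,|\chi_{\rm out}^\dagger Y\psi_{\rm in}|^2$ with respect to $P^0$.

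Use the coupling to draw a unitary $U_t$ from each $w_t$, independently. The $w_t$ are independent strings of samples from $\nu$ under both $P^0$ and $P'$, so in both cases the $U_t$ are independent and Haar. Under $P^\times$, these unitaries and the two vectors form a decoupled chain.

Put $a=\sqrt d\,\chi_{\rm out}^\dagger U_{3n}\cdots U_1\psi_{\rm in}$. Under $P^0$, the variable $|a|^2/d$ has the law $\mathrm{Beta}(1,d-1)$. The density above differs from $|a|^2$ by at most $2d\cdot3n\cdot c_0/(dn)=6c_0$ in $L^1(P^0)$.

*Large dimension.* Let $a_\theta$ be $a$ with $B_\theta$ inserted after $\chi_{\rm out}^\dagger$. Under $P^0$ we have $\mathbb E|a_\theta-a|^2=2(1-e^{-\theta})\le2\theta$ and $\mathbb E|a|^4\le2$. So

$$\mathbb E_{P'}f(a_\theta)\ge\mathbb E_{P^0}\big[|a|^2f(a)\big]-C\sqrt\theta-6c_0.$$

As $d\to\infty$, the first term tends to $\int_0^\infty u^2e^{-3u/2}du=16/27>0.59$. Choose $\theta,\eta,c_0$ small, then $d_0$ large, and set $K=164\log(1/\eta)$ so that (B4) holds. By Lemma 4, the means of $f(a_\theta)$ under $P'$ and $P^\times$ differ by at least $0.04$ for all $d\ge d_0$.

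*Small dimension.* For $d<d_0$, use the test $|a|^2/d\in[0,1]$. Its mean is at least $2/(d+1)-6c_0$ under $P'$. By Lemma 2, its mean is at most $1/d+4\eta$ under $P^\times$. After decreasing $\eta$ and $c_0$, and increasing $K$ accordingly, the gap is at least $1/(6d_0)$.

In both cases Pinsker's inequality bounds $D(P'\|P^\times)$ below by a universal constant. Equation (B5) and Theorem 1 finish the proof, after a last decrease of $c_0$. ∎

Partition $U(d)$ into finitely many cells of diameter at most $c_0/(dn)$, and let $\nu$ place the Haar mass of each cell on one of its points. Then Theorem 3 applies with $\ell=1$. This proves the lower bound in Theorem 2(a), and hence the lower bound for $\mathcal U_d$ in Theorem 2(b).

## Appendix C: The remaining lower bounds

Constants in this appendix may depend on $d$.

*Case 1: $d+3$ letters –* Choose $g,h\in SU(d)$ with algebraic entries that generate a dense subgroup, and let $\nu$ be uniform on $\{\mathbb I,g,h\}$. Bourgain and Gamburd [21] proved that such generators have no almost invariant vectors among the mean-zero functions in $L^2(SU(d))$. So convolution by $\nu$ has norm $\lambda<1$ on these functions.

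Convolving a mean-zero 1-Lipschitz function $\ell$ times gives a 1-Lipschitz function of $L^2$ norm at most $2\lambda^\ell$. Balls have volume polynomial in their radius, so its supremum is at most $Ce^{-\ell/C}$. By Kantorovich duality, and after multiplying by a uniform phase, $\nu$ is $(\ell,Ce^{-\ell/C})$-uniform. Theorem 3 with $\ell=O(\log N)$ proves the first claim of Theorem 2(c).

*Case 2: a single process –* Keep this $\nu$ and fix $\gamma$. Products of rotations are dense in $SU(d)$. So for some $k$, the linear map from the memory state to the law of the next $k$ letters is injective. A unifilar model offers only $N$ predictions for these letters. By Pinsker's inequality there is $c_\gamma>0$ such that the pure states predicted to within divergence $c_\gamma r^2$ lie in $N$ balls of trace-distance radius $r$.

A ball of radius $r$ has Haar measure $r^{2d-2}$. Take $r=\frac12(4N)^{-1/(2d-2)}$, so that the doubled balls have total measure at most $1/4$. Take $\ell=O(\log N)$, independent of $\gamma$, such that $\nu$ is $(\ell,r/4)$-uniform.

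With probability $\gamma(1-\gamma)^\ell$, the latest letters are a readout followed by $\ell$ rotations. The history then determines a pure memory state, which lies outside the balls with probability at least $1/2$. The chain rule over blocks of length $k$ gives

$$\Delta_N^{\rm u}(P)\ge\frac{\gamma(1-\gamma)^\ell c_\gamma r^2}{2k}.$$

Taking $\gamma$ small in terms of $\alpha$ proves the second claim of Theorem 2(c).

*Case 3: general quantum models –* Density matrices form a convex body of dimension $d^2-1$. So there are states $\rho_1,\dots,\rho_{2N}$ at mutual distance at least $N^{-1/(d^2-1)}/C$. Fix an informationally complete measurement $\{F_i\}$ and put

$$\mathcal A_{(i,j)}(\rho)=\frac{\operatorname{tr}(F_i\rho)}{2N}\,\rho_j.$$

After each letter the memory is in a known, uniformly random $\rho_j$. By Pinsker's inequality, each of the $N$ available predictions is within divergence $N^{-2/(d^2-1)}/C'$ of the true one for at most one $j$. At least half of the values of $j$ therefore incur this divergence. This proves the lower bound for $\mathcal G_d$ in Theorem 2(b).

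Cases 2 and 3 are quantization arguments of the kind used in Refs. [1,13,14]. They use only that the classical state is a function of the history, so they hold for any encoding of the past.

## Appendix D: Building hidden Markov models

Let $t=4N^{-1/(d-1)}\le1/2$. Take a maximal set of pure states $\sigma_i$ at mutual trace distance greater than $\sqrt t$. The balls of radius $\sqrt t/2$ around them are disjoint and have measure $1/N$, so there are at most $N$ of them. By maximality, every pure state has fidelity at least $1-t$ with some $\sigma_i$.

It follows that $\max_i\operatorname{tr}M\sigma_i\ge(1-t)\|M\|$ for all $M\succeq0$. By the minimax theorem, each density matrix $\tau$ admits a probability vector $p(\tau)$ with

$$\sum_jp_j(\tau)\,\sigma_j\succeq(1-t)\tau.$$

Given a quantum model, start from $p(\rho)$ and set $T(x,j|i)=\operatorname{tr}\mathcal A_x(\sigma_i)\,p_j(\tau_{i,x})$, where $\tau_{i,x}$ is $\mathcal A_x(\sigma_i)$ normalized. Let $Q(w,j)$ be the probability of emitting $w$ and ending in state $j$. Induction on $|w|$ gives

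$$\sum_jQ(w,j)\,\sigma_j\succeq(1-t)^{|w|+1}\mathcal A_w(\rho).$$

Taking traces yields $D_e(P,Q)\le-\log(1-t)\le6N^{-1/(d-1)}$. This completes Theorem 2(a).

## Appendix E: Building unifilar models

Fix a quantum model. Put $\kappa=d-1$ in the unitary case and $\kappa=(d^2-1)/2$ in the general case. Fix an integer $J\ge1$. Constants $C$ now depend only on $d$ and $J$, and in particular not on the model or its alphabet.

Write $E_w=\mathcal A_w^\dagger(\mathbb I)$ and $e(w)=\|E_w\|$. Positivity gives $\|\mathcal A_w^\dagger(H)\|\le e(w)\|H\|$ for Hermitian $H$, and hence $e(vw)\le e(v)e(w)$. Over a finite complete prefix code, $\sum_wE_w=\mathbb I$ and so $\sum_we(w)\le d$. Words with $E_w=0$ never occur and are omitted.

### 1. Rounding a memory state

**Lemma 5.** *Let $0<\delta\le1$.*

*(i) There is a set of at most $C\delta^{-(d^2-1)/2}$ density matrices such that every density matrix $\tau$ can be rounded to a random member $\sigma$ with*

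$$\mathbb E\log\operatorname{tr}M(\sigma+\delta\mathbb I)\ge\log\operatorname{tr}M\tau-\delta\quad\text{for all nonzero }M\succeq0.$$

*(ii) There is a set of at most $C\delta^{-(d-1)}$ pure states for which the same holds, with a further loss of $\min\{\log2,\ \eta(3+\log\frac1\eta)\}$, whenever $\|\tau\|\ge1-\eta$ and $0<\eta\le1$.*

*Proof.* (i) Put $r=\sqrt\delta/4$. Write $\tau=GG^\dagger$, where $G$ is lower triangular with real diagonal. Then $G$ is a unit vector with $d^2$ real coordinates. Rescale it so that its largest coordinate is $\pm1$, round the others without bias to adjacent multiples of $1/\lceil d/r\rceil$, and undo the scaling.

This gives $G'=G+\xi$ with $\mathbb E\xi=0$ and $\|\xi\|_2\le r$. Put $\sigma=G'G'^\dagger/\|G'\|_2^2$. As $\tau$ varies, $\sigma$ takes at most $Cr^{-(d^2-1)}$ values.

Assume $\|M\|=1$ and put $u^2=\operatorname{tr}M\tau$. We claim that

$$\mathbb E\log\big(\operatorname{tr}MG'G'^\dagger+4r^2\big)\ge\log u^2.$$

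This is clear if $u\le2r$. Otherwise $s=2\operatorname{Re}\operatorname{tr}(G^\dagger M\xi)/u^2$ has mean zero and $|s|\le2r/u\le1$. The claim then follows from

$$\operatorname{tr}MG'G'^\dagger+4r^2\ge u^2(1+s+s^2)\ge u^2e^s.$$

Finally, $\delta\|G'\|_2^2\operatorname{tr}M\ge4r^2$ and $\mathbb E\log\|G'\|_2^2\le r^2\le\delta$, which proves (i).

(ii) If $\tau$ is pure, take $G$ to be a column vector and rescale it by its largest complex entry. Only $2(d-1)$ real coordinates remain, and the same argument applies.

For mixed $\tau$, first replace $\tau$ by $zz^\dagger/\|z\|^2$, where $z$ is a complex Gaussian vector with covariance $\tau$. Let $Y,Y_1,Y_2,\dots$ be independent unit exponential variables. Then $z^\dagger Mz$ is distributed as $\operatorname{tr}M\tau$ times a convex combination of the $Y_i$. By concavity,

$$\mathbb E\log z^\dagger Mz\ge\log\operatorname{tr}M\tau+\mathbb E\log Y.$$

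The further loss is thus at most $\mathbb E\log\|z\|^2-\mathbb E\log Y$. By Jensen's inequality this is at most $-\mathbb E\log Y=0.577\ldots<\log2$. Applying Jensen's inequality to all but the leading eigencomponent instead bounds it by

$$\mathbb E\log(1+\eta/Y)\le\int_0^1\log(1+\eta/y)\,dy+\eta\le\eta\big(3+\log\tfrac1\eta\big).\qquad∎$$

### 2. A predictor with coins

Let $b$ be a large integer, and put

$$\delta=b^{-J},\qquad\delta_j=b^j\delta\quad(0\le j<J),\qquad\Lambda=7+2\log(2/\delta).$$

We cut the data into *segments*, each with a level $j$. A segment of level $j$ ends as soon as its word $w$ satisfies $e(w)\le1/b$ or $|w|=b^{j+1}$. If $e(w)\le1/b$, we call the segment *informative*, and the next level is $j'=0$. Otherwise $j'=\min(j+1,J-1)$.

Two properties follow. First, $\delta_{j'}\le\delta|w|$. Second, any $J$ consecutive segments include one that is informative or has length $1/\delta$.

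A segment starts from a *hub* $s=(j,\sigma)$. Here $\sigma$ belongs to the set of Lemma 5 at resolution $\delta_j$, using part (ii) in the unitary case and part (i) otherwise. Within the segment, the predictor uses the conditional probabilities of

$$q(w)=\frac{\operatorname{tr}E_w(\sigma+\Lambda\delta_j\mathbb I)}{1+d\Lambda\delta_j}\ge\frac{\delta\,e(w)}{1+d}.\tag{E1}$$

At the end it forms $\tau\propto\mathcal A_w(\omega)$, where $\omega=\sigma+\delta_j\mathbb I$. It rounds $\tau$ at resolution $\delta_{j'}$ to obtain the next hub $s'=(j',\sigma')$.

The predictor stores its hub and the unfinished word. There are at most $db$ unfinished words of each length. Since $\kappa\ge1$, the number of states is at most

$$\sum_jC\delta_j^{-\kappa}\,d\,b^{j+2}\le Cb^2\delta^{-\kappa}.\tag{E2}$$

For any word $v$, let $q(v)$ be the product of the predictions made while reading $v$.

**Lemma 6.** *From every hub and for every word $v$,*

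$$\mathbb E\log q(v)\ge\log e(v)-C\Lambda(1+\delta|v|).$$

*Proof.* For a complete segment $w$, put $\eta=\delta_j\operatorname{tr}E_w/\operatorname{tr}E_w\omega$, so that $\delta/2\le\eta\le1$. Then

$$q(w)=\operatorname{tr}(E_w\omega)\,\frac{1+(\Lambda-1)\eta}{1+d\Lambda\delta_j}.$$

In the unitary case $\mathcal A_w(\sigma)$ has rank at most one, so $\|\tau\|\ge1-\eta$. Moreover $\log(1+(\Lambda-1)\eta)\ge\min\{\log2,(\Lambda-1)\eta/2\}$, which covers the further loss in Lemma 5(ii). Writing $\omega'=\sigma'+\delta_{j'}\mathbb I$, in both cases we obtain

$$\log q(w)+\mathbb E\log\operatorname{tr}M\omega'\ge\log\operatorname{tr}\big(\mathcal A_w^\dagger(M)\,\omega\big)-d\Lambda\delta_j-\delta_{j'}.$$

Apply this to each complete segment of $v$ with $M=E_u$, where $u$ is the part of $v$ after that segment. For the final unfinished segment $w$, use $\log q(w)\ge\log\operatorname{tr}E_w\omega-d\Lambda\delta_j$. The sum telescopes. The initial term is at least $\log(\delta\,e(v))$, and the resolutions that occur sum to at most $1+\delta|v|$. ∎

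### 3. Reducing the coins

Put $\beta=1-\delta$. The *value* of a predictor from a given starting state is the Hermitian matrix

$$H=\sum_{L\ge1}\delta\beta^{L-1}\sum_{|v|=L}\mathbb E[-\log q(v)]\,E_v.$$

Thus $\operatorname{tr}\rho H$ is its expected logarithmic loss, discounted by $\beta$ per letter, when the quantum memory is in state $\rho$. Define $H_*$ in the same way with $e(v)$ in place of $q(v)$.

Gibbs' inequality and $\operatorname{tr}\rho E_v\le e(v)$ show that every predictor has $H\succeq H_*$. The weights $\delta\beta^{L-1}$ give $L$ the mean $1/\delta$. So by Lemma 6, the value $H_s$ at each hub satisfies $H_s\preceq H_*+C\Lambda\mathbb I$.

Let $\lambda(s,w)$ be the discounted loss within a segment. Summing over complete segments,

$$H_s=\sum_w\big[\lambda(s,w)E_w+\beta^{|w|}\mathcal A_w^\dagger(\mathbb EH_{s'})\big].$$

The right side is a contraction in the norm $\max_s\|H_s\|$, so this equation determines the values. Hermitian matrices form a real space of dimension $d^2$. By Carathéodory's theorem, for each $(s,w)$ we may replace the law of $s'$ by one with at most $d^2+1$ outcomes and the same mean $\mathbb EH_{s'}$. The values do not change.

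Such a law can be sampled with $d^2$ biased coins. A coin of bias $p$ is obtained by reading the $i$th binary digit of $p$, where $i$ is drawn with probability $2^{-i}$. Each rounding therefore needs only $d^2$ geometric variables, whose law does not depend on the state.

Put $m=J^2(d^2+2)$ and $R=J+1$. A *round* consists of $m$ segments, and a *block* consists of $R$ rounds. A *seed* $g$ lists the $Rmd^2$ geometric variables used in a block. The final hub $s'=s'(s,g,w)$ of a block $w$ is a function of its initial hub, its seed and its letters.

Let $H_{s,g}$ be the value of using the seed $g$ for one block and then continuing with the original random predictor. Summing now over blocks,

$$H_{s,g}=\sum_w\big[\lambda(s,g,w)E_w+\beta^{|w|}\mathcal A_w^\dagger(H_{s'})\big],\qquad H_s=\mathbb E_gH_{s,g}.\tag{E3}$$

Use (E1) for the first $Rm$ segments and Lemma 6 afterwards. Submultiplicativity of $e$ then gives, for every seed,

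$$H_*\preceq H_{s,g}\preceq H_*+C\Lambda\mathbb I.\tag{E4}$$

Keep only the seeds whose entries are at most $\lceil\log_2(1/\delta)\rceil$. Their number $n_g$ is polylogarithmic in $b$. Assign them consecutive intervals of $\{0,\dots,b^R-1\}$, with lengths proportional to their probabilities up to rounding. A uniform $R$-digit number in base $b$ then selects a seed whose law is within total variation $C\delta+n_gb^{-R}\le C\delta$ of the original. Let $\bar H_s$ be the mean of $H_{s,g}$ under this law. By (E4),

$$\|\bar H_s-H_s\|\le C\Lambda\delta.\tag{E5}$$

The seed can be computed with $2n_g$ memory states as the digits arrive, most significant first. At each stage, either the digits so far determine the seed, or they form one of fewer than $n_g$ prefixes that straddle an interval boundary.

### 4. Removing the coins

Choose a table with an entry $a(k,u)\in\mathbb Z_b$ for each position $1\le k\le Rm$ and each segment word $u$. The *digit* of a round is the sum of $a(k,u)$ over its segments, where $k$ is the position of the segment $u$ in the block. The $R$ digits of a block $w$ select a seed $g(w)$. The next lemma is a matrix-valued version of the second-moment argument behind the leftover hash lemma [22].

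**Lemma 7.** *For large $b$ there is a table such that, for all hubs $s$ and all retained seeds $g$,*

$$\sum_w\beta^{|w|}\mathcal A_w^\dagger\big(H_{s',g(w)}-H_{s'}\big)\preceq C\Lambda\sum_w(1-\beta^{|w|})E_w.$$

*Proof.* We have $1-\beta^{|w|}\ge\frac12\min(\delta|w|,1)$. Blocks with $|w|\ge1/\delta$ are therefore covered by (E4). Call the other blocks *short*. By (E5), it suffices to find a table for which every matrix

$$Y_{s,g}=\sum_{w\text{ short}}\beta^{|w|}\mathcal A_w^\dagger\big(H_{s',g(w)}-\bar H_{s'}\big)$$

has norm at most $C\Lambda\delta$.

Draw the entries of the table independently and uniformly. The hub $s'(s,g,w)$ does not depend on the table. So each term has mean zero, and its norm is at most $C\Lambda e(w)$. If two blocks have different lists of segments in every round, their digit strings are independent, and their terms are uncorrelated.

Each round of a short block $w$ contains at least $m/J$ informative segments, so its word $u$ has $e(u)\le b^{-m/J}$. Consider the blocks $w'$ that share a specified round with $w$. Summing over the prefix codes after and before that round gives $\sum_{w'}e(w')\le d^2b^{-m/J}$. Hence

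$$\mathbb E\|Y_{s,g}\|_2^2\le C\Lambda^2Rd^3\,b^{-m/J}.$$

For large $b$ there are at most $b^{J\kappa+1}$ pairs $(s,g)$, and $m/J\ge J\kappa+1+2J$. Thus $\mathbb E\sum_{s,g}\|Y_{s,g}\|_2^2\le C\Lambda^2\delta^2$, and some table attains this bound. ∎

**Theorem 4.** *For every $J$ and all $N$ large enough in terms of $d$ and $J$,*

$$\Delta_N^{\rm u}(P)\le C\,N^{-J/(J\kappa+4)}\log N.$$

*Proof.* Fix the table of Lemma 7. Start from any hub and retained seed, and use $g(w)$ as the seed for the block after $w$. This is a unifilar model. Besides the state counted in (E2), it stores the segment position, the current seed, the running digit and the partly computed next seed. For large $b$ its number of states is at most

$$Cb^2\delta^{-\kappa}\cdot Rm\cdot n_g\cdot b\cdot2n_g\le b^{J\kappa+4}.$$

Its values at the starts of blocks form the fixed point of the monotone contraction

$$(\mathcal TX)_{s,g}=\sum_w\big[\lambda(s,g,w)E_w+\beta^{|w|}\mathcal A_w^\dagger(X_{s',g(w)})\big].$$

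By (E3) and Lemma 7, the family $X_{s,g}=H_{s,g}+C\Lambda\mathbb I$ satisfies $\mathcal TX\preceq X$. Iterating $\mathcal T$ and using (E4), we find that all these values are at most $H_*+C\Lambda\mathbb I$.

It remains to remove the discount. Let $k_t\ge0$ be the divergence between the true conditional law of letter $t$ and the model's prediction. Condition on the history up to the start $t_0$ of a block, and let $p$ be the conditional law of the future. Jensen's inequality gives $\sum_{|v|=L}p(v)\log(e(v)/p(v))\le\log d$ for each $L$. The bound on the value therefore implies

$$\mathbb E\sum_{t\ge t_0}\beta^{t-t_0}k_t\le C\Lambda+\log d.$$

Cut time into intervals of length $Rm/\delta$. Each contains the start of a block. Apply the last bound at the first such start in an interval, which is a stopping time. Throughout the next interval, $\beta^{t-t_0}\ge\beta^{2Rm/\delta}\ge4^{-2Rm}$. The expected sum of $k_t$ over that next interval is thus at most $C\Lambda$.

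By the chain rule, $D_e\le C\Lambda\delta$. Taking the largest $b$ with $b^{J\kappa+4}\le N$ proves the theorem. ∎

Since $J$ is arbitrary, $\Delta^{\rm u}_N(P)\le N^{-1/\kappa+o(1)}$ uniformly over each of the two classes. Together with Appendices B and C, this completes Theorem 2.
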